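# THE SMALLEST DIMENSION OF A REDUCED DIMENSION METHOD FOR LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract:** The reduced dimension method of Yu and Sun solves a linear program with $m$ equations and $n$ nonnegative variables by iterating on $n+m$ numbers. Douglas–Rachford splitting uses $n$. We ask how far the reduction can go. Fix a constraint matrix of full row rank with more than one basis, and let $\mu$ be the maximum of $|B_1\setminus B_2|$ over pairs of bases. Consider continuous stationary iterations that converge from every starting point for all solvable data, and whose fixed points represent every solution continuously. Their smallest dimension is exactly $n-\mu$, which is $\max\{m,n-m\}$ for a generic matrix. This value is attained by a linearly convergent method that uses fixed linear maps and $O(\mu^2\log n)$ orthant projections per iteration, whatever the entries of the matrix. Dimension at most $n-(1-\varepsilon)\mu$ is reached with $O(\varepsilon^{-4}\log n)$ projections. For data with bounded solution sets, we also find the smallest dimension of a method with bounded fixed point sets that need not represent every solution.

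**Keywords:** Linear programming, Projection equation, Minimal lifting, Matroid union, Global convergence.

**AMS Subject Classification:** 90C05, 65K05, 47H10, 05B35

## 1. Introduction

We study the linear program

$$\min c^Tx\quad\text{s.t. } Ax=b,\ x\ge0, \tag{1}$$

whose primal-dual solutions are the triples $\omega=(x,y,z)$ with

$$A^Ty+z=c,\qquad Ax=b,\qquad x\ge0,\ z\ge0,\ x^Tz=0. \tag{2}$$

The matrix $A\in\mathbb R^{m\times n}$ is fixed and the data $q=(b,c)$ vary. A basis is a set of $m$ indices of linearly independent columns. We assume throughout that $A$ has rank $m$ and more than one basis. Let $\Omega(q)$ be the solution set of (2). Let $Q$ be the set of $q$ for which $\Omega(q)$ is nonempty, and $Q^\circ$ the set for which it is nonempty and bounded.

Primal-dual interior point methods and smoothing methods update all $2n+m$ components of $\omega$. [Yu and Sun, 2009] obtain $z$ from the projection formula $z=P(c-A^Ty-x)$ and update only $(x,y)$. As in [He, 1994], an iteration needs one projection and one linear system with a fixed matrix, and the method converges from every starting point. Douglas–Rachford splitting, or equivalently ADMM, has the same properties in dimension $n$; see [Lions and Mercier, 1979] and [Eckstein and Bertsekas, 1992]. How many more variables can be removed? To make the question precise, we use the following definition.

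**Definition.** A *method of dimension $d$* on $Q'\subseteq Q$ is a pair of continuous maps

$$T:\mathbb R^d\times Q'\to\mathbb R^d,\qquad S:\mathbb R^d\times Q'\to\mathbb R^{2n+m}$$

such that, for all $q\in Q'$ and $s_0\in\mathbb R^d$, the sequence $s_{k+1}=T(s_k,q)$ has a limit $s_\star$ and $S(s_\star,q)\in\Omega(q)$. The method is

- *faithful* if for each $q$ there is a continuous map $\omega\mapsto s_\omega$ on $\Omega(q)$ with $T(s_\omega,q)=s_\omega$ and $S(s_\omega,q)=\omega$;
- *proper* if the fixed point set of $T(\cdot,q)$ is bounded whenever $\Omega(q)$ is bounded.

Thus a faithful method can be warm-started at any solution and stays there. The Yu–Sun and Douglas–Rachford methods are both faithful and proper. Some such condition is needed, because otherwise the state can act as a counter (Remark 1). The dimension counts the numbers passed from one iteration to the next, and does not count work space inside an iteration.

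The closest earlier work is the theory of minimal lifting, begun by [Ryu, 2020]. [Malitsky and Tam, 2023] proved that a splitting method for a sum of $n$ monotone operators needs $n-1$ stored vectors if it evaluates each resolvent once. Extensions to compositions with linear maps and to forward steps appear in [Aragón-Artacho, Boţ and Torregrosa-Belén, 2023], [Morin, Banert and Giselsson, 2024] and [Xue and Zhang, 2026]. Reduction by singular preconditioners is studied in [Bredies, Chenchene, Lorenz and Naldi, 2022]. The lower bounds in this literature concern schemes of a prescribed algebraic form. As far as we know, the smallest dimension for a given constraint matrix has not been determined.

The answer depends on

$$\mu=\max\{|B_1\setminus B_2| : B_1,B_2\text{ bases of }A\}.$$

For graphs, this is the largest distance between two spanning trees, studied by [Kishi and Kajitani, 1969]. We prove the following.

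1. The smallest dimension of a faithful method on $Q$ is $n-\mu$. It is attained with $O(\mu^2\log n)$ projections per iteration. A fraction $1-\varepsilon$ of the possible saving needs only $O(\varepsilon^{-4}\log n)$ projections (Theorem 3).
2. The smallest dimension of a proper method on $Q^\circ$ is the largest dimension of a bounded solution set. If the feasible sets of (1) are bounded and $A$ has two disjoint bases, both minima equal $n-m$ (Theorem 4).
3. A faithful method built from linear maps and a single projection in $\mathbb R^n$, with no fixed points for unsolvable data, has dimension at least $n$ (Theorem 5).

The lower bounds in the first two results allow arbitrary continuous operations. For the constraints $x_1=\dots=x_n$ we have $\mu=1$, and the value $n-1$ agrees with that of Malitsky and Tam. For a generic matrix with $n=2m$, the Yu–Sun method has dimension $3m$, ADMM has dimension $2m$, and our method has dimension $m$.

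Section 2 describes the algorithm and Section 3 proves its convergence. Section 4 chooses the variables to be removed. Section 5 contains the lower bounds and the main theorems, and Section 6 concludes.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $e$ for a vector of ones, and $P$ for the projection onto a nonnegative orthant. Absolute values, maxima and minima of vectors are componentwise. Each costs one projection; for example, $|v|=2P(v)-v$. Index sets used as subscripts select subvectors and submatrices.

## 2. Algorithm

We first write (2) as an equation in $n$ unknowns. Put

$$\Pi=A^T(AA^T)^{-1}A,\qquad H=I-2\Pi,\qquad h=2A^T(AA^T)^{-1}b-2(I-\Pi)c.$$

The matrix $H$ is symmetric and orthogonal. With $w\in\mathbb R^n$ we associate

$$x=P(w),\qquad z=P(-w),\qquad y=(AA^T)^{-1}A(c-z). \tag{3}$$

Since $w=x-z$ and $|w|=x+z$,

$$w-H|w|-h=2A^T(AA^T)^{-1}(Ax-b)+2(c-A^Ty-z).$$

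The two terms on the right are orthogonal. Hence (3) is a bijection from the solutions of

$$w=H|w|+h \tag{4}$$

onto $\Omega(q)$. The Douglas–Rachford iteration is $w\mapsto\frac12(w+H|w|+h)$.

Let $J\subseteq\{1,\dots,n\}$ have complement $N$, and let $\beta\ge1$. We call $J$ *$\beta$-removable* if

$$\|p\|\le\beta\|H_{NJ}\,p\|\quad\text{for all }p\in\mathbb R^J.$$

For such a set put $G=(H_{NJ}^TH_{NJ})^{-1}H_{NJ}^T$. Since $\|H_{JJ}p\|^2+\|H_{NJ}p\|^2=\|p\|^2$, we have

$$GH_{NJ}=I,\qquad H_{JN}G^T=I,\qquad \|G\|\le\beta,\qquad \|H_{JJ}\|\le\theta:=\sqrt{1-\beta^{-2}}. \tag{5}$$

The algorithm stores only $s=w_N$. It rebuilds the other components, and a residual, from

$$\begin{aligned}
p&=G(s-H_{NN}|s|-h_N), & v^0&=H_{JN}|s|+H_{JJ}\,p+h_J,\\
w(s)&=(s,v^0), & \phi(s)&=w(s)-H|w(s)|-h.
\end{aligned} \tag{6}$$

Let $W_N=\{w_N : w\text{ solves (4)}\}$.

**Lemma 1** If $w^\star$ solves (4), then $w(w^\star_N)=w^\star$. Consequently $\phi(s)=0$ if and only if $s\in W_N$.

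**Proof.** For $s=w_N^\star$, the rows of (4) indexed by $N$ give $p=GH_{NJ}|w_J^\star|=|w_J^\star|$. The rows indexed by $J$ then give $v^0=w_J^\star$. Conversely, $\phi(s)=0$ says that $w(s)$ solves (4). ∎

Suppose that we solved the rows $J$ of (4) exactly for $w_J$ and then averaged in the rows $N$. This would be Douglas–Rachford splitting with a complementarity subproblem in every step. The subproblem can be approximated by the modulus iteration of [van Bokhoven, 1981], and relative error tests for inexact splitting are known [Eckstein and Yao, 2018]. Here, however, we need a continuous map with a fixed number of inner steps, and no inner variable may be kept for the next iteration. We obtain one by shifting the subproblem slightly, so that its error has a known sign. A clipping step then makes the effect of that error quadratic.

**Algorithm 1**

**Step 0** Choose a $\beta$-removable set $J$ and $s_0\in\mathbb R^N$. Set $t=\lceil2\beta^2\ln(81\beta^2n)\rceil$ and $k=0$.

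**Step 1** Put $s=s_k$ and compute $v^0$, $w(s)$ and $\phi=\phi(s)$ by (6). The output $\omega_k$ is given by (3) with $w=w(s)$.

**Step 2** Put $\eta=\|\phi\|_1/(80\beta n)$ and $a=|s|+\eta e$. For $j=0,\dots,t$ compute

$$v^{j+1}=H_{JN}\,a+H_{JJ}|v^j|+h_J.$$

**Step 3** Compute

$$\sigma=a+G^T(v^t-v^{t+1}),\qquad u=H_{NN}\sigma+H_{NJ}|v^t|+h_N,$$

$$\tilde s=\max\{-\sigma,\min\{2s,\sigma\}\},\qquad g=\tfrac12(\tilde s-u).$$

Set $s_{k+1}=s-g$, increase $k$ by one and return to Step 1.

An iteration consists of $t+5$ projections of vectors of length at most $n$, together with linear maps that do not depend on $q$. In particular, $s_{k+1}$ and $\omega_k$ are continuous piecewise linear functions of $(s_k,q)$.

## 3. Global Convergence

Fix $q\in Q$. In the two lemmas we consider one iteration, and write $v=v^t$ and $\delta=\sigma-|s|$. Since $H_{JN}G^T=I$, Step 3 gives the exact identity

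$$\begin{pmatrix}u\\ v\end{pmatrix}=H\begin{pmatrix}\sigma\\ |v|\end{pmatrix}+h. \tag{7}$$

**Lemma 2** We have $\delta\ge0$, $\ |\tilde s-s|\le\delta$, $\ \|\delta\|\le\|g\|/3$ and $\|\phi\|\le14\beta\|g\|$.

**Proof.** The first inner step is $v^1-v^0=\eta H_{JN}e-\phi_J$. Its norm is at most $\eta\sqrt n+\|\phi\|_1\le81\beta n\eta$. By (5) the inner map is a contraction with factor $\theta$, and $\theta^t\le\exp(-t/(2\beta^2))$. Therefore

$$\|G^T(v^t-v^{t+1})\|\le81\beta^2n\,\theta^t\eta\le\eta.$$

It follows that $0\le\delta\le2\eta e$. Using $\|\phi\|_1\le\sqrt n\|\phi\|$, we get

$$\|\delta\|\le\frac{\|\phi\|}{40\beta}. \tag{8}$$

Also $\tilde s_i=\operatorname{sign}(s_i)\min\{2|s_i|,\,|s_i|+\delta_i\}$, so $|\tilde s-s|\le\delta$. Hence

$$\rho:=\|s-u\|+\|\delta\|\le2(\|g\|+\|\delta\|).$$

Comparing (6) with (7) gives

$$p-|v|=G(s-u+H_{NN}\delta),\qquad v^0-v=-H_{JN}\delta+H_{JJ}(p-|v|).$$

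Every block of $H$ has norm at most one, so $\|v^0-v\|\le2\beta\rho$. By (7) again,

$$\phi=\begin{pmatrix}s-u\\ v^0-v\end{pmatrix}-H\begin{pmatrix}-\delta\\ |v^0|-|v|\end{pmatrix}.$$

Thus

$$\|\phi\|\le\rho+2\|v^0-v\|\le5\beta\rho\le10\beta(\|g\|+\|\delta\|).$$

Together with (8) this yields $\|\delta\|\le\|g\|/3$, and then $\|\phi\|\le\frac{40}3\beta\|g\|$. ∎

**Lemma 3** For every $s^\star\in W_N$,

$$\|s_{k+1}-s^\star\|^2\le\|s_k-s^\star\|^2-\tfrac14\|g\|^2\le\|s_k-s^\star\|^2-\frac{\|\phi(s_k)\|^2}{(28\beta)^2}.$$

**Proof.** Let $(s^\star,v^\star)$ solve (4). Subtract (4) from (7) and use the orthogonality of $H$:

$$\|u-s^\star\|^2+\|v-v^\star\|^2=\big\|\sigma-|s^\star|\big\|^2+\big\||v|-|v^\star|\big\|^2.$$

The last term is at most $\|v-v^\star\|^2$. Since $|\tilde s|\le\sigma$, we also have $\tilde s^Ts^\star\le\sigma^T|s^\star|$. Hence

$$\|u-s^\star\|^2\le\big\|\sigma-|s^\star|\big\|^2\le\|\tilde s-s^\star\|^2+\|\sigma\|^2-\|\tilde s\|^2. \tag{9}$$

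Each difference $\sigma_i^2-\tilde s_i^2$ is either zero or equal to

$$(|s_i|+\delta_i)^2-4s_i^2=\tfrac43\delta_i^2-3\big(|s_i|-\tfrac13\delta_i\big)^2\le\tfrac43\delta_i^2.$$

Substituting $u=\tilde s-2g$ in (9) now gives $g^T(\tilde s-s^\star)\ge\|g\|^2-\frac13\|\delta\|^2$. By Lemma 2,

$$g^T(s-s^\star)\ge\|g\|^2-\tfrac13\|\delta\|^2-\|g\|\,\|\delta\|\ge\tfrac{17}{27}\|g\|^2.$$

So $\|s-g-s^\star\|^2\le\|s-s^\star\|^2-\frac7{27}\|g\|^2$, which implies the first inequality. The second follows from Lemma 2. ∎

**Theorem 1** If $J$ is $\beta$-removable, Algorithm 1 is a faithful and proper method on $Q$ of dimension $n-|J|$. The sequences $\{s_k\}$ and $\{\omega_k\}$ converge R-linearly.

**Proof.** By Lemma 3, $\{s_k\}$ is bounded and $\phi(s_k)\to0$. By Lemma 1, an accumulation point $s_\star$ lies in $W_N$. Since $\|s_k-s_\star\|$ is nonincreasing, the whole sequence tends to $s_\star$, and $\omega_k$ tends to a point of $\Omega(q)$.

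Lemma 3 with $s_k=s^\star$ shows that every point of $W_N$ is fixed. Lemma 2 shows that no other point is fixed. The fixed point set is therefore the image of $\Omega(q)$ under $\omega\mapsto(x-z)_N$. So the method is proper, and it is faithful by Lemma 1.

The map $\phi$ is piecewise affine. By the upper Lipschitz property of polyhedral multifunctions [Robinson, 1981], there is a constant $C$ such that $\operatorname{dist}(s,W_N)\le C\|\phi(s)\|$ whenever $\|\phi(s)\|$ is small enough. By Lemma 3, $\operatorname{dist}(s_k,W_N)$ eventually decreases by a fixed factor at each step. Finally, Lemma 3 gives $\|s_k-s_\star\|\le2\operatorname{dist}(s_k,W_N)$, and the output map is Lipschitz continuous. ∎

## 4. Choice of the Removed Variables

**Lemma 4** Let $\beta\ge1$. Suppose that $\|v_J\|\le\beta\|v_N\|$ for all $v\in\ker A$ and for all $v\in\operatorname{range}A^T$. Then $J$ is $\beta$-removable.

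**Proof.** Let $p$ be supported in $J$. Write $p=p'+p''$ with $p'\in\ker A$ and $p''\in\operatorname{range}A^T$. Then $p''_N=-p'_N$ and $(Hp)_N=2p'_N$. Hence

$$\|p\|\le\|p'_J\|+\|p''_J\|\le2\beta\|p'_N\|=\beta\|(Hp)_N\|.\qquad∎$$

If $J=B_1\setminus B_2$ for two bases, then $J$ is contained in a basis and $N$ contains a basis. No nonzero vector of $\ker A$ or of $\operatorname{range}A^T$ can then vanish on $N$, so Lemma 4 applies with some $\beta$. This $\beta$ may be arbitrarily large.

We control it by scaling the columns. For a positive diagonal matrix $D$, replacing $(A,b,c)$ by $(AD,b,Dc)$ replaces $(x,y,z)$ by $(D^{-1}x,y,Dz)$. A method for $AD$ thus gives a method for $A$ with the same dimension and number of projections.

A real polynomial is *stable* if it is zero or has no root with all coordinates in the open upper half-plane. We use three facts. The first two are in [Wagner, 2011, Section 2], and the third is in [Brändén, 2007, Theorem 5.6].

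- If the matrices $M_i$ are positive semidefinite, then $\det(\sum_i\xi_iM_i)$ is stable.
- Partial differentiation preserves stability, and so does giving a variable a real value.
- A stable polynomial $F$ of degree at most one in each variable satisfies $F\,\partial_i\partial_jF\le\partial_iF\,\partial_jF$ at every real point, for $i\ne j$.

The next proof uses the capacity method of [Gurvits, 2008], applied to pairs of variables as in [Anari and Oveis Gharan, 2017].

**Lemma 5** Suppose that all principal minors of $Z\in\mathbb R^{l\times l}$ have absolute value at most one. Write $Z_D=D^{-1}ZD$ for positive diagonal $D$. Then for every $\lambda>0$,

$$\inf_D\ \det(I+\lambda^2Z_D^TZ_D)\le(1+\lambda)^{2l}.$$

**Proof.** By the Cauchy–Binet formula,

$$F_0(\xi,\zeta):=\det\big(\operatorname{diag}(\xi)+Z^T\operatorname{diag}(\zeta)Z\big)=\sum_{|X|=|Y|}(\det Z_{XY})^2\prod_{i\in X}\zeta_i\prod_{j\notin Y}\xi_j.$$

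This polynomial is stable. Define

$$F_i=(\partial_{\xi_i}+\lambda\partial_{\zeta_i})F_{i-1}\big|_{\xi_i=\zeta_i=0},\qquad i=1,\dots,l.$$

Each $F_i$ has nonnegative coefficients and degree at most one in each variable. It is also stable. Indeed, substituting $(\xi_i+r,\zeta_i+\lambda r)$ for $(\xi_i,\zeta_i)$ preserves stability, and we then differentiate in $r$ and set $r=\xi_i=\zeta_i=0$. The last polynomial is the constant

$$F_l=\sum_X\lambda^{|X|}(\det Z_{XX})^2\le(1+\lambda)^l.$$

Give positive values to the variables with index greater than $i$, and write

$$F_{i-1}=\alpha_0+\alpha_1\xi_i+\alpha_2\zeta_i+\alpha_3\xi_i\zeta_i.$$

The coefficients are nonnegative, and $\alpha_0\alpha_3\le\alpha_1\alpha_2$ by the third fact. With $\xi_i=\tau_i$ and $\zeta_i=\lambda^2\tau_i$ we obtain

$$\inf_{\tau_i>0}\frac{F_{i-1}}{\tau_i}=\alpha_1+\lambda^2\alpha_2+2\lambda\sqrt{\alpha_0\alpha_3}\le(1+\lambda)(\alpha_1+\lambda\alpha_2)=(1+\lambda)F_i.$$

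By induction,

$$\inf_{\tau>0}\frac{F_0(\tau,\lambda^2\tau)}{\tau_1\cdots\tau_l}\le(1+\lambda)^lF_l\le(1+\lambda)^{2l}.$$

The quotient on the left equals $\det(I+\lambda^2Z_D^TZ_D)$ for $D=\operatorname{diag}(\tau)^{-1/2}$. ∎

We also need a special case of the restricted invertibility theorem.

**Lemma 6** ([Spielman and Srivastava, 2012, Theorem 2]) Let $E$ be an orthogonal projection of rank $r\ge1$ on $\mathbb R^\mu$, and let $0<\tau<1$. There is a set $J$ of at least $\lfloor\tau^2r\rfloor$ coordinates such that $\|Ep\|\ge(1-\tau)\sqrt{r/\mu}\,\|p\|$ for all $p$ supported in $J$.

In the next proof we maximize a product of two determinants and then find one scaling that suits both bases. This is an approximate analogue of weight splitting for valuated matroids [Murota, 1996].

**Theorem 2** (a) Some column scaling of $A$ has a $7\mu$-removable set of size $\mu$.

(b) For each integer $k$ with $1\le k\le\mu/2$, some column scaling of $A$ has a $14(\mu/k)^2$-removable set of size greater than $\mu-2k$.

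**Proof.** For part (a) put $k=1$. Among the pairs of bases with $|B_1\setminus B_2|=\mu$, choose one that maximizes $|\det A_{B_1}\det A_{B_2}|$. Put $J_1=B_1\setminus B_2$, $J_2=B_2\setminus B_1$ and $J_3=B_1\cap B_2$, and let $J_4$ be the set of remaining indices. Let $M=A_{B_1}^{-1}A$, with rows indexed by $B_1$. The block $K=M_{J_1J_2}$ is invertible because $B_2$ is a basis.

Let $X\subseteq J_1$ and $Y\subseteq J_2$ have equal size. Jacobi's formula for the minors of an inverse gives

$$|\det K_{XY}\,\det(K^{-1})_{YX}|=\frac{|\det A_{(B_1\setminus X)\cup Y}\ \det A_{(B_2\setminus Y)\cup X}|}{|\det A_{B_1}\det A_{B_2}|}\le1.$$

Up to sign, every nonzero principal minor of

$$Z=\begin{pmatrix}0&K\\ K^{-1}&0\end{pmatrix}$$

is such a product. So Lemma 5 applies with $l=2\mu$.

Scaling column $j$ of $A$ by $d_j$ multiplies $M_{ij}$ by $d_j/d_i$, and therefore acts on $Z$ by diagonal similarity. Take $\lambda=k/(4\mu)$. Since $(1+\lambda)^{4\mu}<\exp(k)$, we can scale the columns in $J_1\cup J_2$ so that

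$$\det(I+\lambda^2Z^TZ)<\exp(k). \tag{10}$$

Next scale the columns in $J_4$ down and those in $J_3$ up, until

$$\|M_{J_1J_4}\|\le1,\qquad\|K^{-T}M_{J_3J_2}^T\|\le1.$$

This leaves $K$ unchanged.

Put $L=6\mu/k$. The singular values of $Z$ are those of $K$ and their reciprocals. Each one that exceeds $L$ contributes a factor greater than $13/4>\exp(1)$ to (10). Hence at most $k-1$ singular values of $K$ lie outside $[1/L,L]$. Let $E$ be the orthogonal projection onto the span of the left singular vectors of $K$ that belong to the other singular values. Then

$$r:=\operatorname{rank}E\ge\mu-k+1,\qquad\|EK\|\le L,\qquad\|EK^{-T}\|\le L.$$

From the form of $M$,

$$\begin{aligned}
v_{J_1}&=-Kv_{J_2}-M_{J_1J_4}v_{J_4}&&\text{for }v\in\ker A,\\
v_{J_1}&=K^{-T}v_{J_2}-K^{-T}M_{J_3J_2}^Tv_{J_3}&&\text{for }v\in\operatorname{range}A^T.
\end{aligned}$$

In both cases $\|Ev_{J_1}\|\le L\|v_{J_2}\|+\|v_{J_3\cup J_4}\|$.

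Suppose that $J\subseteq J_1$ and $0<\alpha\le1$ satisfy $\|Ep\|\ge\alpha\|p\|$ for all $p$ supported in $J$. Then, for both kinds of $v$,

$$\alpha\|v_J\|\le\|Ev_{J_1}\|+\|v_{J_1\setminus J}\|\le\sqrt{L^2+2}\,\|v_N\|\le\frac{7\mu}k\|v_N\|.$$

By Lemma 4, $J$ is $\beta$-removable with $\beta=7\mu/(k\alpha)$.

In part (a) we have $E=I$, and we take $J=J_1$ and $\alpha=1$. In part (b) we have $r>k$, and we apply Lemma 6 with $\tau^2=(r-k)/r$. It gives $|J|\ge r-k>\mu-2k$ and

$$\alpha=\frac{\sqrt r-\sqrt{r-k}}{\sqrt\mu}\ge\frac k{2\mu}.\qquad∎$$

## 5. The Smallest Dimension

We can now prove the main result. The constants in the $O(\cdot)$ terms are absolute.

**Theorem 3** The smallest dimension of a faithful method on $Q$ is $n-\mu$. Moreover, there are faithful, proper and R-linearly convergent methods on $Q$, built from projections and linear maps independent of $q$, with

(a) dimension $n-\mu$ and $O(\mu^2\log n)$ projections per iteration;

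(b) dimension at most $n-(1-\varepsilon)\mu$ and $O(\varepsilon^{-4}\log n)$ projections per iteration, for any given $\varepsilon\in(0,1)$.

**Proof.** Theorems 1 and 2(a) give (a). They also give (b) when $\varepsilon\mu<2$. Otherwise use Theorem 2(b) with $k=\lfloor\varepsilon\mu/2\rfloor\ge\varepsilon\mu/4$. Then $\beta\le\min\{224\varepsilon^{-2},14n^2\}$, so $t=O(\varepsilon^{-4}\log n)$.

For the lower bound, note that the largest union of two bases has $m+\mu$ elements. The matroid union theorem [Schrijver, 2003, Chapter 42] states that this number equals

$$\min_{B\subseteq\{1,\dots,n\}}\big(n-|B|+2\operatorname{rank}A_B\big).$$

Take a minimizing set $B$. Let $b=A_Be$, and let $c$ be zero on $B$ and one elsewhere. For all sufficiently small $\xi\in\ker A_B$ and $y\in\ker A_B^T$, we obtain a solution of (2) by setting $x_B=e+\xi$, $x_i=0$ for $i\notin B$, and $z=c-A^Ty$. So the convex set $\Omega(q)$ has dimension at least

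$$|B|+m-2\operatorname{rank}A_B=n-\mu.$$

A faithful method maps this set continuously and injectively into $\mathbb R^d$. Invariance of domain gives $d\ge n-\mu$. ∎

One might hope to do better by giving up faithfulness, since a single solution of each problem is usually enough. For proper methods, convergence from every starting point limits what can be gained. The proof uses an asymptotic fixed point theorem.

**Lemma 7** ([Horn, 1970]) Let $X_0\subseteq X_1\subseteq X_2$ be convex subsets of $\mathbb R^d$, with $X_0,X_2$ compact and $X_1$ open. Let $f:\mathbb R^d\to\mathbb R^d$ be continuous. Suppose that, for some $k\ge1$, we have $f^j(X_1)\subseteq X_2$ for $1\le j<k$ and $f^j(X_1)\subseteq X_0$ for $k\le j<2k$. Then $f$ has a fixed point in $X_0$.

**Lemma 8** Let $T_0:\mathbb R^d\to\mathbb R^d$ be continuous. Suppose that all its orbits converge and that its fixed point set is bounded. Then there are a closed ball $X$ and a number $\epsilon_0>0$ with the following property: every continuous $f:\mathbb R^d\to\mathbb R^d$ with $\|f-T_0\|\le\epsilon_0$ on $X$ has a fixed point in $X$.

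**Proof.** Let $U$ be an open ball containing the fixed points. Every orbit eventually lies in $U$. By continuity and compactness, each compact set $C$ has a number $k(C)$ such that every orbit starting in $C$ visits $U$ at some time between $1$ and $k(C)$. Consequently the compact set

$$Y=\bigcup_{0\le j\le k(\overline U)}T_0^j(\overline U)$$

contains every orbit that starts in $\overline U$.

Choose a closed ball $X_0$ with $Y$ in its interior, and an open ball $X_1\supseteq X_0$. With $k=k(\overline{X_1})$ we have $T_0^j(\overline{X_1})\subseteq Y$ for all $j\ge k$. Choose a closed ball $X=X_2$ whose interior contains $T_0^j(\overline{X_1})$ for all $j\ge0$. If $f$ is close enough to $T_0$ on $X$, its first $2k$ iterates are uniformly close to those of $T_0$ on $\overline{X_1}$. Lemma 7 then applies to $f$. ∎

**Theorem 4** The smallest dimension of a proper method on $Q^\circ$ is

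$$\nu=\max_{q\in Q^\circ}\dim\Omega(q).$$

If the feasible sets of (1) are bounded and $A$ has two disjoint bases, then $\nu=n-\mu=n-m$.

**Proof.** Write $\pi(\omega)=(-y,x)$. This map is injective on each $\Omega(q)$. For $\omega\in\Omega(q)$ and $\omega'\in\Omega(q')$, the conditions (2) give

$$(q-q')^T(\pi(\omega)-\pi(\omega'))=(x-x')^T(z-z')\le0. \tag{11}$$

A monotone map is locally bounded in the interior of its domain, so $\Omega$ is locally bounded on $\operatorname{int}Q$. By duality, $Q=A\mathbb R^n_+\times(\operatorname{range}A^T+\mathbb R^n_+)$. At a boundary point of this cone, a supporting hyperplane gives either $y'\ne0$ with $A^Ty'\le0$ and $b^Ty'=0$, or a nonzero $x'\ge0$ with $Ax'=0$ and $c^Tx'=0$. In both cases $\Omega(q)$ contains a ray. Thus $Q^\circ=\operatorname{int}Q$.

*Lower bound.* Suppose that a proper method has dimension $d<\nu$. We will perturb the data as a function of the state, so that the solutions always move away from the current output.

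Choose $q_0\in Q^\circ$ such that $F=\pi(\Omega(q_0))$ has dimension $\nu$. Let $f_0$ be a relative interior point of $F$, and let $V$ be the span of $F-f_0$. Choose $r>0$ so that $f_0+v\in F$ for all $v\in V$ with $\|v\|\le3r$. Let $\psi(s,q)$ be the orthogonal projection of $\pi(S(s,q))-f_0$ onto $V$. Take $X$ from Lemma 8 for $T_0=T(\cdot,q_0)$.

Approximate $\psi(\cdot,q_0)$ on $X$ by a polynomial map into $V$. Its image has measure zero in $V$, because $d<\nu$. After a small translation we therefore have a continuous map $\tilde\psi:\mathbb R^d\to V\setminus\{0\}$ with $\|\tilde\psi-\psi(\cdot,q_0)\|\le r$ on $X$. Put

$$\xi(s)=\tilde\psi(s)/\|\tilde\psi(s)\|,\qquad q(s)=q_0+\epsilon\,\xi(s).$$

For small $\epsilon>0$ we have $q(s)\in Q^\circ$ for all $s$, and $\|\psi(s,q(s))-\tilde\psi(s)\|\le2r$ on $X$. By Lemma 8, for small $\epsilon$ the map $s\mapsto T(s,q(s))$ also has a fixed point $\bar s\in X$.

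Write $\bar q=q(\bar s)$ and $\bar\xi=\xi(\bar s)$. Since $T(\bar s,\bar q)=\bar s$, the output $S(\bar s,\bar q)$ belongs to $\Omega(\bar q)$. Apply (11) to this output and to the solution for $q_0$ with image $f_0-3r\bar\xi$. We obtain

$$\bar\xi^T\psi(\bar s,\bar q)\le-3r.$$

But $\bar\xi^T\psi(\bar s,\bar q)\ge\|\tilde\psi(\bar s)\|-2r>-2r$, a contradiction.

*Upper bound.* The set $\pi(\Omega(q))$ is, up to the sign of $y$, the product of a dual face and a primal face. The direction spaces of such products form a finite family determined by $A$. Hence a generic linear map $\Lambda:\mathbb R^{m+n}\to\mathbb R^\nu$ is injective on $\pi(\Omega(q))$ for every $q\in Q^\circ$. Put

$$\Gamma_q=\Lambda\pi(\Omega(q)),\qquad\Gamma=\{(s,q):q\in Q^\circ,\ s\in\Gamma_q\}.$$

The map $\Omega$ has a closed graph and is locally bounded on $Q^\circ$. So $\Gamma$ is closed in $\mathbb R^\nu\times Q^\circ$, and the map $(\Lambda\pi(\omega),q)\mapsto\omega$ is continuous on $\Gamma$. Extend it to a continuous map $S$ by Tietze's theorem.

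For $(s,q)\notin\Gamma$, strict separation gives a vector $g$ such that

$$g^T(s-s')>\|g\|^2\ \text{ for all }s'\in\Gamma_q,\qquad\|g\|<\operatorname{dist}((s,q),\Gamma).$$

These conditions are convex in $g$. They remain true for the same $g$ near $(s,q)$, by closedness and local boundedness. A partition of unity therefore gives a continuous field $g(s,q)$ that satisfies them outside $\Gamma$. It is nonzero there and extends continuously by zero to $\Gamma$. The map $T(s,q)=s-g(s,q)$ satisfies

$$\|T(s,q)-s'\|^2\le\|s-s'\|^2-\|g(s,q)\|^2\quad\text{for all }s'\in\Gamma_q.$$

As in Theorem 1, every orbit converges to a point of $\Gamma_q$, and this bounded set is the fixed point set.

*The special case.* If the feasible sets are bounded, take $b=Ae$ and $c=0$. Every feasible $x$ is optimal, and the only dual solution is $y=0$, $z=0$. Hence $\nu\ge n-m$. The lower bound just proved and Theorem 3(a) give $\nu\le n-\mu$. Two disjoint bases give $\mu=m$. ∎

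**Remark 1** If neither faithfulness nor properness is required, dimension one always suffices. Let $x$ be the projection of $-sc$ onto the primal feasible set, let $y$ be the projection of $sb$ onto the dual feasible set, and put $z=c-A^Ty$. This triple is continuous on $\mathbb R\times Q$, and it is optimal for all large $s$ [Mangasarian and Meyer, 1979]. So $T(s,q)=s+\min\{1,x^Tz\}$ defines a method.

Finally, we show that more than one projection is needed to go below $n$. A *one-projection method* is a method on $Q$ in which $T$ and $S$ are linear functions of $(s,q,P(v))$, where $v=L_1s+L_2q\in\mathbb R^n$ for fixed matrices $L_1,L_2$. As in [Ryu, 2020], we also require that the formula for $T$ has no fixed point when $q\notin Q$. The Yu–Sun and Douglas–Rachford methods are of this kind.

**Theorem 5** The smallest dimension of a faithful one-projection method is $n$.

**Proof.** Douglas–Rachford splitting has dimension $n$. For the lower bound, let $\mathcal F=\{(s,q):T(s,q)=s\}$. The map $S$ sends $\mathcal F$ onto

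$$\Sigma=\{(x,y,z):x\ge0,\ z\ge0,\ x^Tz=0\},$$

and $q=(Ax,A^Ty+z)$ on $\mathcal F$.

For a closed orthant $C\subseteq\mathbb R^n$, let $\mathcal F_C$ be the part of $\mathcal F$ where $v\in C$. It is a linear subspace cut by the $n$ sign conditions on $v$, and $S$ is linear on it. A convex subset of $\Sigma$ cannot contain both a point with $x_i>0$ and a point with $z_i>0$. So $w=x-z$ maps $\mathcal F_C$ into a single closed orthant $C'$. The $2^n$ images are polyhedral cones that cover $\mathbb R^n$. Hence $C\mapsto C'$ is a bijection, and each image is the whole of $C'$.

By Farkas' lemma, $|w|=\Theta_C|v|$ on $\mathcal F_C$ for a nonnegative $n\times n$ matrix $\Theta_C$. Since $|w|$ takes every value in $\mathbb R^n_+$, this matrix has a nonnegative inverse. It is therefore a permutation matrix times a positive diagonal matrix. Thus $v$ takes every value in $\mathbb R^n$ on $\mathcal F$, and $w=f(v)$ for a map $f$ that sends each $C$ linearly and bijectively onto $C'$.

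The map $f$ permutes the $2n$ coordinate half-axes. Two half-axes that are not opposite lie in a common orthant, so their images are not opposite. By counting, opposite half-axes have opposite images. After permuting the components of $v$ and changing their signs, we therefore have

$$v=D_1x-D_2z\quad\text{on }\mathcal F$$

for positive diagonal matrices $D_1,D_2$. It follows that

$$D_1x-D_2z-L_2(Ax,\,A^Ty+z)\in\operatorname{range}L_1$$

for all $(x,y,z)\in\Sigma$. Since $\Sigma$ spans $\mathbb R^{2n+m}$, this holds for all $(x,y,z)$. Taking $Ax=0$ and $z=-A^Ty$ gives

$$D_1\ker A+D_2\operatorname{range}A^T\subseteq\operatorname{range}L_1.$$

The sum is direct, because $D_1x=D_2z$ and $x^Tz=0$ imply $x=z=0$. So $L_1$ has rank $n$, and $d\ge n$. ∎

## 6. Conclusion

For faithful methods, the reduction begun by Yu and Sun ends at dimension $n$ in the one-projection class and at $n-\mu$ in general. The second value depends only on which sets of columns of $A$ are bases, and projections and fixed linear maps suffice to reach it.

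These results concern dimension and the work in one iteration. We do not claim that Algorithm 1 needs less total work than ADMM, and its linear rate depends on the data and on the scaling. Theorem 2 is an existence statement. A removable set of size $\mu$ can be found by the matroid union algorithm, but we have not given an efficient way to find the set and the scaling of that theorem. It also remains open whether an absolutely bounded number of projections per iteration can reach dimension $n-\mu$.

## References

N. Anari, S. Oveis Gharan, (2017) A generalization of permanent inequalities and applications in counting and optimization, arXiv:1702.02937.

F.J. Aragón-Artacho, R.I. Boţ, D. Torregrosa-Belén, (2023) A primal-dual splitting algorithm for composite monotone inclusions with minimal lifting, Numerical Algorithms, vol.93, pp.103-130.

W.M.G. van Bokhoven, (1981) Piecewise-linear modelling and analysis, Doctoral thesis, Eindhoven University of Technology.

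P. Brändén, (2007) Polynomials with the half-plane property and matroid theory, Advances in Mathematics, vol.216, pp.302-320.

K. Bredies, E. Chenchene, D.A. Lorenz, E. Naldi, (2022) Degenerate preconditioned proximal point algorithms, SIAM Journal on Optimization, vol.32, pp.2376-2401.

J. Eckstein, D.P. Bertsekas, (1992) On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators, Mathematical Programming, vol.55, pp.293-318.

J. Eckstein, W. Yao, (2018) Relative-error approximate versions of Douglas–Rachford splitting and special cases of the ADMM, Mathematical Programming, vol.170, pp.417-444.

L. Gurvits, (2008) Van der Waerden/Schrijver–Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: one theorem for all, Electronic Journal of Combinatorics, vol.15, R66.

B.S. He, (1994) Solving a class of linear projection equations, Numerische Mathematik, vol.68, pp.71-80.

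W.A. Horn, (1970) Some fixed point theorems for compact maps and flows in Banach spaces, Transactions of the American Mathematical Society, vol.149, pp.391-404.

G. Kishi, Y. Kajitani, (1969) Maximally distant trees and principal partition of a linear graph, IEEE Transactions on Circuit Theory, vol.16, pp.323-330.

P.L. Lions, B. Mercier, (1979) Splitting algorithms for the sum of two nonlinear operators, SIAM Journal on Numerical Analysis, vol.16, pp.964-979.

Y. Malitsky, M.K. Tam, (2023) Resolvent splitting for sums of monotone operators with minimal lifting, Mathematical Programming, vol.201, pp.231-262.

O.L. Mangasarian, R.R. Meyer, (1979) Nonlinear perturbation of linear programs, SIAM Journal on Control and Optimization, vol.17, pp.745-752.

M. Morin, S. Banert, P. Giselsson, (2024) Frugal splitting operators: representation, minimal lifting, and convergence, SIAM Journal on Optimization, vol.34, pp.1595-1621.

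K. Murota, (1996) Valuated matroid intersection I: optimality criteria, SIAM Journal on Discrete Mathematics, vol.9, pp.545-561.

S.M. Robinson, (1981) Some continuity properties of polyhedral multifunctions, Mathematical Programming Study, vol.14, pp.206-214.

E.K. Ryu, (2020) Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting, Mathematical Programming, vol.182, pp.233-273.

A. Schrijver, (2003) Combinatorial Optimization: Polyhedra and Efficiency, Berlin: Springer.

D.A. Spielman, N. Srivastava, (2012) An elementary proof of the restricted invertibility theorem, Israel Journal of Mathematics, vol.190, pp.83-91.

D.G. Wagner, (2011) Multivariate stable polynomials: theory and applications, Bulletin of the American Mathematical Society, vol.48, pp.53-84.

F. Xue, H. Zhang, (2026) A frugal primal-dual splitting with minimal lifting over arbitrary rooted trees, arXiv:2607.18932.

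Z.S. Yu, J. Sun, (2009) Solving linear programming problem via a reduced dimension method, Advanced Modeling and Optimization, vol.11, no.2.
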